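# One-Bit Matching for the Exact ICA Likelihood: Global Convergence and a Classification of the Valid Models

Claude

*Autonomous unpublished manuscript*

The one-bit-matching conjecture says that likelihood-based independent component analysis (ICA) separates the sources whenever the model densities have the right kurtosis signs. The published arguments for it treat two sources, or else a fourth-order truncation of the likelihood on prewhitened data. This letter decides the conjecture for the exact likelihood, with any number of sources and no prewhitening. Among symmetric densities whose logarithm has polynomial growth, the valid models are exactly

$$p(y)\propto\exp(-ay^4-by^2),\qquad a>0,\quad b\ge-2\sqrt{(\sqrt3-1)\,a}.$$

With these models and arbitrary sources of negative kurtosis, every local optimum separates and every other stationary point is unstable. It follows that the natural gradient algorithm with the cubic nonlinearity separates any number of subgaussian sources from almost every start. For every nonquartic model in the class, and so for every supergaussian one, there are matched sources on which even the global optimum fails.

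## 1 Introduction

In ICA one observes $\mathbf x=\mathbf{As}$, where $\mathbf A$ is an unknown invertible matrix and the $n\ge2$ real sources $s_j$ are independent. The outputs are

$$\mathbf y=\mathbf{Wx}=\mathbf{Rs},\qquad \mathbf R=\mathbf{WA}. \tag{1.1}$$

We call $\mathbf R$ *separating* if it has exactly one nonzero entry in each row and column. The sources have zero mean, unit variance, and finite kurtoses $\nu_j=E s_j^4-3\ge-2$. A distribution is subgaussian if its kurtosis is negative and supergaussian if it is positive.

Fix model probability density functions (pdf's) $p_i=e^{-G_i}$. Up to a constant, maximum likelihood and Infomax (Bell & Sejnowski, 1995) minimize

$$D(\mathbf R)=-\log|\det\mathbf R|+\sum_{i=1}^nE\,G_i(y_i) \tag{1.2}$$

over all invertible matrices. The natural gradient algorithm (Amari, Cichocki, & Yang, 1996; Cardoso & Laheld, 1996) does this by the iteration

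$$\mathbf W\leftarrow\mathbf W+\eta\left(\mathbf I-E[\varphi(\mathbf y)\mathbf y^T]\right)\mathbf W,\qquad\varphi_i=G_i'. \tag{1.3}$$

How much must the model know about the sources? Xu, Cheung, and Amari (1998) conjectured that one bit per source is enough. Call the sources *matched* to the model if they can be paired with the $p_i$ so that the kurtosis signs agree. The weak form of the conjecture is that the global minima of $D$ then separate. The strong form, which a gradient algorithm needs, is that all local minima do.

Liu, Chiu, and Xu (2004) proved the weak form for a surrogate of $D$, obtained by restricting $\mathbf R$ to be orthogonal and truncating a Gram-Charlier series. Local optima of that surrogate were studied by Ma, Liu, and Xu (2005) for two sources and by Xu (2007) in general. For prewhitened data it is also known that one-unit kurtosis extraction has no spurious optima (Delfosse & Loubaton, 1995), and that $\sum r_{ij}^4$ has no spurious local maxima on the orthogonal group (Boumal, 2024; Jin, 2026).

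Less is known about $D$ itself. Stability analysis describes it near a separating point (Amari, Chen, & Cichocki, 1997). Cheung and Xu (2000) gave a global analysis of the cubic nonlinearity for two sources, and Liu et al. (2004) noted that it does not extend to more sources or to mixed signs. In the other direction, Ge and Ma (2010) found spurious optima numerically for matched sources. Forré (2026) gives sources whose kurtosis sign mispredicts local stability for the tanh nonlinearity.

This letter settles both cases left open by Cheung and Xu. Call a pdf *quartic* if

$$p(y)\propto\exp(-ay^4-by^2),\qquad a>0, \tag{1.4}$$

and call $\beta=b/\sqrt a$ its *shape*. Shape zero gives the cubic nonlinearity, and negative shapes give bimodal models. Put

$$\beta_*=2\sqrt{\sqrt3-1}\approx1.711. \tag{1.5}$$

We prove the strong conjecture, for every $n$, when all model pdf's are quartic with shapes at least $-\beta_*$. The sources may be skewed, multimodal, or discrete. We then show that neither the quartic form nor the constant can be relaxed.

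The positive proof has three stages. First, we eliminate the output scales from the Hessian. Second, we show that the entrywise product of $\mathbf R$ and $\mathbf R^{-T}$ is doubly stochastic at every stationary point, and we use this to limit how two outputs can share a source. Third, we test the Hessian in rank-two directions attached to one extremal entry. The idea of pivoting on a largest entry appears in Jin (2026) for orthogonal matrices. Here the outputs can be correlated, which creates real spurious minima as soon as $\beta<-\beta_*$, and the proof has to control this effect exactly.

Section 2 proves the positive theorem and its consequences for the algorithm. Section 3 shows where the conjecture fails and completes the classification. Section 4 concludes.

## 2 A Theorem on One-Bit Matching with Quartic Models

A quartic pdf is subgaussian. Indeed, if $M_k$ are its moments, integration by parts gives $E[yG']=1$ and $E[y^3G']=3M_2$, so

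$$3M_2^2-M_4=M_2E[y^3G']-M_4E[yG']=4a(M_2M_6-M_4^2)>0.$$

Matched sources are therefore those with $\mu_j:=-\nu_j\in(0,2]$ for all $j$.

Let $\mathbf r_i$ be the $i$th row of $\mathbf R$, and let $\rho_i=\|\mathbf r_i\|^2$. Rescaling the rows, we may take $G_i=y^4/4+\beta_iy^2/2$, where $\beta_i$ is the shape of $p_i$. Up to a constant, the cost is then exactly

$$D(\mathbf R)=-\log|\det\mathbf R|+\sum_i\Big(\tfrac34\rho_i^2+\tfrac12\beta_i\rho_i-\tfrac14\sum_j\mu_jr_{ij}^4\Big). \tag{2.1}$$

With $\Delta_i=3\rho_i+\beta_i$, the stationarity equations are

$$(\mathbf R^{-T})_{ij}=(\Delta_i-\mu_jr_{ij}^2)\,r_{ij}. \tag{2.2}$$

In lemmas 1 to 3, $\mathbf R$ is a fixed stationary point. Multiplying equation 2.2 by $r_{ij}$ and summing over $j$ gives $\rho_i\Delta_i=1+\sum_j\mu_jr_{ij}^4$. In particular $\Delta_i>0$. Define

$$\mathbf u_i=\frac{\mathbf r_i}{\sqrt{\rho_i}},\qquad c_{ij}=\frac{\mu_jr_{ij}^2}{\Delta_i},\qquad m_i=\sum_jc_{ij}u_{ij}^2,\qquad\tau_i=-\frac{\beta_i\Delta_i}6.$$

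Thus $m_i$ is a weighted average of the $c_{ij}$ in row $i$. We have $0<m_i<1$ and

$$\Delta_i^2+6\tau_i=3\rho_i\Delta_i=\frac3{1-m_i}. \tag{2.3}$$

Let $\mathbf z_1,\dots,\mathbf z_n$ be the dual basis, so that $\langle\mathbf u_i,\mathbf z_k\rangle=\delta_{ik}$. Equation 2.2 gives

$$z_{ij}=\frac{1-c_{ij}}{1-m_i}\,u_{ij},\qquad P_{ij}:=u_{ij}z_{ij}=\frac{\Delta_i^2}{\mu_j}\,c_{ij}(1-c_{ij}). \tag{2.4}$$

By duality, every row and column of $(P_{ij})$ sums to one. Also,

$$\langle\mathbf v,\mathbf z_i\rangle=0\quad\Longrightarrow\quad\langle\mathbf v,\mathbf u_i\rangle=\sum_lc_{il}u_{il}v_l. \tag{2.5}$$

**Lemma 1.** *The number $1-\tau_i+2\tau_im_i$ is positive, and*

$$(1-m_i)\,\frac{1-\tau_i}{1-\tau_i+2\tau_im_i}=\frac{3(1-\tau_i)}{(1+\tau_i)\Delta_i^2+6\tau_i^2}. \tag{2.6}$$

*Define*

$$\epsilon_i=\min\Big\{\frac12,\ \frac{1-\tau_i}{1-\tau_i+2\tau_im_i}\Big\},\qquad d_i=(1-m_i)\epsilon_i,$$

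$$q_i(\mathbf v)=\frac1{1-m_i}\Big(\|\mathbf v\|^2+\frac{2(1-d_i)}{m_i}\langle\mathbf u_i,\mathbf v\rangle^2-3\sum_lc_{il}v_l^2\Big).$$

*If the Hessian of $D$ at $\mathbf R$ is positive semidefinite, then for all vectors $\mathbf v_i\perp\mathbf z_i$,*

$$\sum_{i}\sum_{k\ne i}\langle\mathbf v_i,\mathbf z_k\rangle\langle\mathbf v_k,\mathbf z_i\rangle+\sum_iq_i(\mathbf v_i)\ge0. \tag{2.7}$$

**Proof.** Omit the row index and put $\theta=3\rho/\Delta$. Equation 2.3 says that $\theta\Delta^2=\Delta^2+6\tau=3/(1-m)$. Hence $\tau+1/\theta=1-\tau+2\tau m$, and

$$1+\theta-2\theta m=\frac{6(1-\tau)}{\Delta^2},\qquad1+\theta-2m=\frac{6(\tau+1/\theta)}{\Delta^2}. \tag{2.8}$$

The second quantity is positive because $m<1$ and $m\le2\rho/\Delta<\theta$. Equation 2.6 follows from $(\tau+1/\theta)\theta\Delta^2=(1+\tau)\Delta^2+6\tau^2$.

Now move each row $i$ in the direction $\sqrt{\rho_i}(\mathbf v_i+\xi_i\mathbf u_i)$. The second derivative of $-\log|\det\mathbf R|$ is the double sum in equation 2.7 plus $\sum_i\xi_i^2$. Add each $\xi_i^2$ to the second derivative of the $i$th summand of equation 2.1. Writing $g=\langle\mathbf u,\mathbf v\rangle$ and using equation 2.5, we get for each row

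$$\frac1{1-m}\Big(\|\mathbf v\|^2+2\theta g^2-3\sum_lc_lv_l^2+4(\theta-1)g\xi+2(1+\theta-2m)\xi^2\Big). \tag{2.9}$$

Minimizing over $\xi$ removes the last two terms and replaces $2\theta g^2$ by $2\tilde\theta g^2$, where $\tilde\theta=\theta-(\theta-1)^2/(1+\theta-2m)$. By equation 2.8,

$$1-m\tilde\theta=(1-m)\frac{1+\theta-2\theta m}{1+\theta-2m}\ge d.$$

So the minimum is at most $q(\mathbf v)$, which proves equation 2.7. ∎

From now on, assume that $\beta_i\ge-\beta_*$ for all $i$. Set $c_*=(1+\sqrt3)/3$ and $\Delta_*=6/\beta_*$. Direct calculation gives

$$c_*^2=\tfrac23\big(1+\tfrac1{12}\beta_*^2\big),\qquad\Delta_*^2\,c_*(1-c_*)=1, \tag{2.10}$$

as well as $0<1-c_*<1/10$ and $\Delta_*^2>12$. The assumption on the shapes reads $\tau_i\le\Delta_i/\Delta_*$.

Call entry $(i,j)$ *large* if $c_{ij}\ge1-c_*$. Call row $i$ *stiff* if $\tau_i>1$, or equivalently if $\epsilon_i<0$.

**Lemma 2.**

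1. *All $c_{ij}\le c_*$. Hence $(P_{ij})$ is doubly stochastic and has the same zero entries as $\mathbf R$.*
2. *A large entry satisfies $2P_{ij}\ge(\Delta_i/\Delta_*)^2$.*
3. *A stiff row satisfies $\Delta_i>\Delta_*$, $m_i>5/6$, $|\epsilon_i|<1/4$, and $|d_i|<1/24$.*
4. *Suppose that two distinct rows $k$ and $l$ have large entries in column $j$ and that row $k$ is stiff. Then $P_{kj}>1/2$ and $d_l\ge|d_k|$.*

**Proof.** Since $\mu_j\le2$,

$$\tfrac12\Delta_i^2c_{ij}^2\le\mu_jr_{ij}^4\le\rho_i\Delta_i-1\le\tfrac13(\Delta_i^2+\beta_*\Delta_i-3).$$

Moreover $\beta_*/\Delta-3/\Delta^2\le\beta_*^2/12$ for all $\Delta>0$. This gives part 1. A large entry has $c_{ij}\in[1-c_*,c_*]$, so part 2 follows from equations 2.4 and 2.10.

In a stiff row, $1<\tau_i\le\Delta_i/\Delta_*$. Equation 2.3 then gives $3/(1-m_i)>18$, that is, $m_i>5/6$. The row therefore contains a large entry, and part 2 yields $\tau_i\le\sqrt2$. Consequently,

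$$|\epsilon_i|=\frac{\tau_i-1}{1+\tau_i(2m_i-1)}\le\frac35(\sqrt2-1)<\frac14,$$

and $|d_i|<1/24$. This is part 3.

In part 4, part 2 gives $P_{kj}>1/2$ and $\Delta_k^2+\Delta_l^2\le2\Delta_*^2$. It follows that

$$\Delta_l<\Delta_*<\Delta_k,\qquad\tau_k+\tau_l\le\frac{\Delta_k+\Delta_l}{\Delta_*}\le2.$$

Thus $\tau_l<1<\tau_k$, and $m_l<m_k$ by equation 2.3. If $\epsilon_l=1/2$, then $d_l>(1-m_k)/2>|d_k|$.

Otherwise $\tau_l\ge0$, since a negative $\tau_l$ would give $\epsilon_l=1/2$. Both $d_l$ and $d_k$ are then given by the right side of equation 2.6. The numerators satisfy $1-\tau_l\ge\tau_k-1$, and row $l$ has the smaller denominator. So $d_l\ge|d_k|$. ∎

Suppose now that $\mathbf R$ is not separating. Then some entry has $0<P_{ij}<1$. Among these entries, choose a *pivot* $(i,j)$ with the greatest $c_{ij}$, and write

$$c=c_{ij},\qquad t=u_{ij}^2,\qquad m=m_i,\qquad P=P_{ij}.$$

Then $0<t<1$. If row $k$ has $P_{kj}>0$, none of its entries $P_{kl}$ equals one. Therefore

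$$c_{kl}\le c\quad\text{for all }l,\ \text{whenever }P_{kj}>0. \tag{2.11}$$

In particular $m=ct+\alpha(1-t)$ for some $\alpha\le c$, and $\alpha>0$ because every $\mu_l$ is positive. Put

$$\lambda=\frac1{1-\alpha}>1,\qquad f(c,t)=\frac{c(1-t)}{1-ct}=1-\frac{1-c}{1-ct}.$$

**Lemma 3.** *If the Hessian at this nonseparating point is positive semidefinite, there is a row $k\ne i$ with $P_{kj}>0$ such that $c'=c_{kj}$ and $t'=(1+2d_k)t$ satisfy $0<t'<1$ and*

$$f(c',t')>(1+2\epsilon_i)f(c,t)+(1-2\epsilon_i)(\lambda-1). \tag{2.12}$$

**Proof.** Let $\mathbf e_j$ be the $j$th coordinate vector. In equation 2.7 take $\mathbf v_i=\mathbf e_j-z_{ij}\mathbf u_i$, and $\mathbf v_k=-\eta_k\mathbf u_i$ for $k\ne i$. For all real $\eta_k$,

$$q_i(\mathbf v_i)+\sum_{k\ne i}\big(\eta_k^2q_k(\mathbf u_i)-2\eta_kz_{kj}\big)\ge0.$$

Hence $q_k(\mathbf u_i)>0$ for every $k\ne i$ with $P_{kj}>0$. Summing over these $k$ at the minimizing $\eta_k$, we obtain

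$$\sum_k\frac{z_{kj}^2}{q_k(\mathbf u_i)}\le q_i(\mathbf v_i). \tag{2.13}$$

We first bound the left side. Let $S=\sum_lc_{kl}u_{il}^2\ge c_{kj}t$. Equation 2.5 and the Cauchy-Schwarz inequality give $\langle\mathbf u_k,\mathbf u_i\rangle^2\le m_kS$. Since $-1/24<d_k<1/2$,

$$0<(1-m_k)q_k(\mathbf u_i)\le1-(1+2d_k)S\le1-c_{kj}(1+2d_k)t.$$

Also $(1-m_k)z_{kj}^2=P_{kj}(1-c_{kj})$. The $k$th term of equation 2.13 is thus at least $P_{kj}[1-f(c_{kj},(1+2d_k)t)]$. The weights $P_{kj}$ sum to $1-P$, so for some $k$ we have $1-c't'>0$ and

$$1-f(c',t')\le\frac{q_i(\mathbf v_i)}{1-P}. \tag{2.14}$$

We next evaluate the right side. Let $h=(1-c)/(1-m)\le1$, so that $z_{ij}=hu_{ij}$ and $P=ht$. From $1-m=t(1-c)+(1-t)(1-\alpha)$ we get

$$1-P=\frac{1-t}{\lambda(1-m)},\qquad\frac{1-h}{1-P}=\frac{c-\alpha}{1-\alpha}\le c,\qquad1\le\frac{1-ct}{1-m}\le\lambda. \tag{2.15}$$

The three terms in $q_i(\mathbf v_i)$ are

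$$\|\mathbf v_i\|^2=1-t+t(1-h)^2,\qquad\langle\mathbf u_i,\mathbf v_i\rangle^2=t(1-h)^2,$$

$$\sum_lc_{il}v_{il}^2=c(1-2ht)+h^2tm.$$

Substitute these, together with $(1-d_i)/m=1+(1-m)(1-\epsilon_i)/m$. The result is

$$q_i(\mathbf v_i)=\frac{3(1-c)(1-P)-2(1-t)}{1-m}+\frac{2(1-\epsilon_i)\,t(1-h)^2}m.$$

Using equation 2.15 and $ct\le m$, we find

$$\frac{q_i(\mathbf v_i)}{1-P}\le3h-2\lambda+2(1-\epsilon_i)(1-h)=1-(1+2\epsilon_i)(1-h)-2(\lambda-1).$$

Finally, let $h_0=1-f(c,t)<1$. Equation 2.15 gives $h\le\lambda h_0<h_0+\lambda-1$, so $1-h>f(c,t)-(\lambda-1)$. Since $1+2\epsilon_i>0$, combining these bounds with equation 2.14 proves equation 2.12. Its right side is positive, which forces $t'<1$. ∎

**Theorem 1.** *Let every model pdf be quartic with shape at least $-\beta_*$, and let every source have negative kurtosis. Then $D$ has exactly $2^nn!$ local minima. They are all separating and have positive definite Hessians. At every other stationary point, the Hessian has a negative eigenvalue.*

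**Proof.** Suppose that a nonseparating stationary point has a positive semidefinite Hessian, and take $i,j,k$ from lemma 3. By equation 2.11, $c'\le c$. On $(0,1)^2$, the function $f$ is increasing in its first argument and concave in its second. Its tangent line at $t$ gives

$$f(c',t')\le f(c,t')\le f(c,t)(1-2d_k\omega),\qquad\omega=\frac{t(1-c)}{(1-t)(1-ct)}.$$

Equation 2.12 therefore implies

$$2f(c,t)(\epsilon_i+d_k\omega)+(1-2\epsilon_i)(\lambda-1)<0. \tag{2.16}$$

Equation 2.15 also gives

$$\frac1{\lambda^2}\,\frac P{1-P}\le(1-m)\,\omega\le\frac P{1-P}. \tag{2.17}$$

We reach a contradiction in each of four cases.

*Case 1: neither row $i$ nor row $k$ is stiff.* Then $0\le\epsilon_i\le1/2$ and $d_k\ge0$, so the left side of equation 2.16 is nonnegative.

*Case 2: row $k$ is stiff and $c'\ge1-c_*$.* Both entries $(i,j)$ and $(k,j)$ are large. Lemma 2 gives $P<1/2$ and $d_i\ge|d_k|$. By equation 2.17, $|d_k|\omega\le d_i/(1-m)=\epsilon_i$. The left side of equation 2.16 is again nonnegative.

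*Case 3: row $i$ is stiff and $c'\ge1-c_*$.* Now lemma 2 gives $P>1/2$ and $d_k\ge|d_i|$. By equation 2.17, $d_k\omega\ge|\epsilon_i|/\lambda^2$. Since $f(c,t)<1$ and $|\epsilon_i|<1/4$, the first term of equation 2.16 is at least

$$-\tfrac12(1-\lambda^{-2})\ge-(\lambda-1).$$

The second term is at least $\lambda-1$, so the sum is nonnegative.

*Case 4: at least one of the two rows is stiff and $c'<1-c_*$.* Lemma 2 and equation 2.11 give $c>5/6$. The right side of equation 2.12 therefore exceeds $\frac5{12}(1-t)$. Since $c'<1/10$, the left side is at most $\frac{10}9c'(1-t')$.

If row $k$ is not stiff, then $t'\ge t$ and this is at most $(1-t)/9$, a contradiction. If row $k$ is stiff, equations 2.4, 2.10, and 2.15 give

$$\frac{c'}{1-c_*}=\Delta_*^2c_*c'\le\Delta_k^2c'(1-c')\le2P_{kj}\le2(1-P)\le\frac{2(1-t)}{1-c_*}.$$

Thus $c'\le2(1-t)$. As $1-t'\le1-t+1/12$, the left side of equation 2.12 is at most

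$$\tfrac{10}9\big(\tfrac1{10}+\tfrac16\big)(1-t)=\tfrac8{27}(1-t)<\tfrac5{12}(1-t).$$

This is the last contradiction. Every nonseparating stationary point thus has a direction of negative curvature.

It remains to examine the separating stationary points. If row $i$ carries source $j$, equation 2.2 becomes $(3-\mu_j)\rho_i^2+\beta_i\rho_i=1$, which has exactly one positive root. So there is one such point for each signed permutation.

At such a point the $\mathbf u_i=\mathbf z_i$ are orthonormal. Write $\mathbf v_i=\sum_{k\ne i}\eta_{ik}\mathbf u_k$. By equation 2.9, the Hessian is a sum of positive multiples of the $\xi_i^2$ and of the forms

$$\frac{\eta_{ik}^2}{1-m_i}+\frac{\eta_{ki}^2}{1-m_k}+2\eta_{ik}\eta_{ki},\qquad i<k.$$

These are positive definite because $0<m_i,m_k<1$. ∎

**Corollary 1.** *Under the assumptions of theorem 1, for every $C$ there is an $\eta_0>0$ with the following property. For each step size $0<\eta<\eta_0$, iteration 1.3 converges to a separating solution from Lebesgue-almost every start with $D(\mathbf R)\le C$.*

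**Proof.** In terms of $\mathbf R$, the iteration is $T(\mathbf R)=\mathbf R-\eta\nabla D(\mathbf R)\mathbf R^T\mathbf R$. Since $Ey_i^4\ge\rho_i^2$, the set $\mathcal K=\{D\le C\}$ is a compact set of invertible matrices. For small $\eta$, the map $T$ is a local diffeomorphism near $\mathcal K$. Taylor's formula also gives a $\kappa>0$ such that, on $\mathcal K$,

$$D(\mathbf R)-D(T(\mathbf R))\ge\kappa\|\nabla D(\mathbf R)\|\,\|T(\mathbf R)-\mathbf R\|.$$

So the iterates stay in $\mathcal K$, and the cost decreases strictly except at fixed points. For an analytic cost, these descent conditions imply that a sequence in a compact set converges (Absil, Mahony, & Andrews, 2005). The limit is fixed by $T$ and hence stationary.

The rest is the saddle-avoidance argument of Lee et al. (2019). At a nonseparating stationary point, the Jacobian of $T$ is the identity minus $\eta$ times the product of a positive definite operator and the Hessian. By theorem 1, it has an eigenvalue greater than one. The center-stable manifold theorem (Shub, 1987, theorem III.7) then provides a neighborhood such that all orbits remaining in it lie in a submanifold of positive codimension.

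Countably many of these neighborhoods cover the nonseparating stationary points in $\mathcal K$. Preimages of null sets under a local diffeomorphism are null. Hence the starts that converge to such points form a null set. ∎

**Corollary 2.** *Under the same assumptions, replace the expectations in equation 1.2 by averages over $N$ independent observations. Almost surely, for all large $N$, the sample cost has exactly $2^nn!$ local minima, and they converge to the separating minima of $D$.*

**Proof.** The sample cost is $-\log|\det\mathbf R|+\sum_i\hat F_i(\mathbf r_i)$, where the $\hat F_i$ are quartic polynomials. Their coefficients converge almost surely to those of $EG_i(y_i)$, whose leading form is positive definite.

At a stationary point, $\nabla\hat F_i(\mathbf r_i)$ is the $i$th row of $\mathbf R^{-T}$, so $\langle\mathbf r_i,\nabla\hat F_i(\mathbf r_i)\rangle=1$. For large $N$, this bounds first $\mathbf R$ and then $\mathbf R^{-1}$ uniformly. On the resulting compact set, the sample cost converges to $D$ with two derivatives.

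Any limit of sample local minima is therefore stationary for $D$ with a positive semidefinite Hessian. By theorem 1, it is one of the $2^nn!$ minima. Each of these is nondegenerate, so exactly one sample minimum lies near it. ∎

**Remark 1.** If all shapes are nonnegative, no row is stiff and only case 1 occurs. This includes $\varphi_i(y)=y^3$. The other three cases are needed for bimodal models.

**Remark 2.** Only two facts about the source distributions were used: the matched bit $\mu_j>0$ and the bound $\mu_j\le2$, which holds for every distribution. Since the shapes may differ between outputs, they can also be learned within the range $\beta_i\ge-\beta_*$. A joint local optimum is in particular a local optimum in $\mathbf R$, so it separates.

## 3 A Study of the Conjecture for the Remaining Models

Call a pdf $p=e^{-G}$ *admissible* if $G$ is continuous, even, and bounded in absolute value by a polynomial, and if $p$ has finite nonzero kurtosis. Examples are the logistic and Laplace pdf's, the Student pdf's with finite kurtosis, and both models of extended Infomax (Lee, Girolami, & Sejnowski, 1999).

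### 3.1 On Models That Are Not Quartic

**Theorem 2.** *Let $p_1,\dots,p_n$ be admissible, and suppose that at least one is not quartic. Then there are matched sources with smooth, symmetric, log-concave pdf's for which $D$ attains its minimum and no global minimum is separating.*

**Proof.** Let $\phi$ be the standard gaussian pdf, $\mathbf Z$ a standard gaussian vector, and $H_k$ the orthonormal Hermite polynomials in $L^2(\phi)$. We use the source pdf's

$$\pi_j=\phi\,(1+\delta\psi_j). \tag{3.1}$$

Here $\psi_j$ is even, smooth, compactly supported, and orthogonal to $H_0$ and $H_2$, and its $H_4$ coefficient has the kurtosis sign of $p_j$. For small $\delta>0$, these are matched log-concave pdf's with unit variance.

Such functions $\psi_j$ can approximate in $L^2(\phi)$ any finite linear combination of $H_6,H_8,\dots$. To see this, approximate the combination by an even test function, and then adjust three coefficients using fixed even test functions biorthogonal to $H_0,H_2,H_4$.

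The cost for these sources is $D_\delta=D_0+\delta L+O(\delta^2)$, uniformly on compact sets, where

$$D_0(\mathbf R)=\sum_i\chi_i(\|\mathbf r_i\|)+\log\frac{\prod_i\|\mathbf r_i\|}{|\det\mathbf R|},\qquad\chi_i(\sigma)=EG_i(\sigma Z_1)-\log\sigma,$$

$$L(\mathbf R)=\sum_{i,j}E\big[G_i(\langle\mathbf r_i,\mathbf Z\rangle)\,\psi_j(Z_j)\big].$$

Each $\chi_i$ is analytic on $(0,\infty)$ and tends to infinity as $\sigma\to0$. It also does so as $\sigma\to\infty$. Indeed, Gibbs' inequality for the pdf proportional to $(1+y^2)p_i(y)$ gives $\chi_i(\sigma)\ge E\log(1+\sigma^2Z_1^2)-C$. Hence $\chi_i$ has a finite, nonempty set $\Sigma_i$ of minimizers. By Hadamard's inequality, $D_0$ has compact sublevel sets, and its minimizers form the set

$$\mathcal M=\{\operatorname{diag}(\sigma_1,\dots,\sigma_n)\mathbf O:\ \sigma_i\in\Sigma_i,\ \mathbf O\text{ orthogonal}\}.$$

For small $\delta$, the joint source pdf is the average of the standard gaussian pdf and a second pdf that is bounded uniformly in $\delta$. The cost is affine in the joint pdf and is at least its entropy. Therefore $D_\delta\ge D_0/2-C$, with $C$ independent of $\delta$. So the global minima of $D_\delta$ exist and stay in one compact set.

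The expansion of $D_\delta$ shows that their limit points as $\delta\to0$ lie in $\mathcal M$ and minimize $L$ there. An invertible limit of separating matrices is separating. It thus suffices to arrange that

$$\min_{\mathcal M}L<\min\{L(\mathbf R):\mathbf R\in\mathcal M\text{ separating}\}. \tag{3.2}$$

This inequality survives small $L^2(\phi)$ changes of the $\psi_j$. We may therefore verify it for finite combinations $\psi_j=\sum_k\psi_{jk}H_k$ of even orders $k\ge6$. Put $g_{ik}(\sigma)=E[G_i(\sigma Z_1)H_k(Z_1)]$. For standard jointly gaussian variables with correlation $o$, the product of $H_k$ of one and $H_l$ of the other has mean $\delta_{kl}o^k$. Hence, on $\mathcal M$,

$$L=\sum_{i,j,k}g_{ik}(\sigma_i)\,\psi_{jk}\,o_{ij}^k. \tag{3.3}$$

*Case 1: every $G_i$ is a polynomial.* Degree two is excluded by the nonzero kurtosis, so the greatest degree $k$ is at least six. Leading coefficients are positive, so the $g_{ik}(\sigma_i)$ are nonnegative and not all zero. Take every $\psi_j=H_k$. The sum $\sum_jo_{ij}^k$ equals one at a signed permutation and is smaller in every row without an entry $\pm1$. This gives equation 3.2.

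*Case 2: some $G_i$, say $G_1$, is not a polynomial.* Fix $\sigma_i^0\in\Sigma_i$ for each $i$, and let $M=\sum_i|\Sigma_i|\ge2$. Choose $M+1$ even orders $k>2M$ with $g_{1k}(\sigma_1^0)\ne0$. By counting dimensions, there are coefficients $\psi_{1k}$ on these orders, not all zero, such that all $M$ polynomials

$$F_{i,\sigma}(t)=\sum_kg_{ik}(\sigma)\,\psi_{1k}\,t^{k/2},\qquad\sigma\in\Sigma_i,$$

vanish at $t=1$. Take $\psi_j=0$ for $j>1$. Then $L=\sum_iF_{i,\sigma_i}(o_{i1}^2)$ is zero at every separating point of $\mathcal M$.

On rotations of the first two coordinates, with scales $\sigma_i^0$, we have

$$L=F_{1,\sigma_1^0}(t)+F_{2,\sigma_2^0}(1-t).$$

If this vanished identically, $F_{1,\sigma_1^0}$ would have a zero of multiplicity at least $M+1$ at $t=1$. Descartes' rule of signs forbids this for a nonzero polynomial with at most $M+1$ terms. After changing the sign of $\psi_1$ if necessary, $L$ takes a negative value on $\mathcal M$. This gives equation 3.2. ∎

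A supergaussian pdf is never quartic. So for the exact likelihood, even the weak conjecture fails for every admissible model that contains a supergaussian pdf.

### 3.2 On the Breakpoint Within the Quartic Family

**Theorem 3.** *Let all model pdf's be quartic, and let two of them have the same shape $\beta<-\beta_*$. Then there are matched sources for which $D$ has a nonseparating local minimum with a positive definite Hessian.*

**Proof.** Begin with $n=2$ and the limiting values $\mu_1=2$, $\mu_2=0$ in equation 2.1. For $w>0$, put

$$X=\frac{\sqrt w}2,\qquad Y=\frac X{1+w},\qquad\mathbf R=\begin{pmatrix}\sqrt X&\sqrt Y\\\sqrt X&-\sqrt Y\end{pmatrix}.$$

Equation 2.2 holds when $\Delta=1/(2Y)=(1+w)/\sqrt w$, that is, when

$$\beta=\Delta-3(X+Y)=\frac{2-2w-w^2}{2\sqrt w\,(1+w)}. \tag{3.4}$$

Let $w_*=5+3\sqrt3$, the positive root of $w^2-10w-2$. The right side of equation 3.4 equals $-\beta_*$ at $w_*$ and tends to $-\infty$ as $w\to\infty$. Every $\beta<-\beta_*$ is therefore attained at some $w>w_*$.

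The cost and the point $\mathbf R$ are invariant under exchanging the rows and negating the second column. The Hessian thus splits into two blocks, in which the rows move by $(\xi,\eta),(\xi,-\eta)$ and by $(\xi,\eta),(-\xi,\eta)$. Put

$$Q=\Delta\xi^2+12\sqrt{XY}\,\xi\eta+(\Delta+6Y)\eta^2.$$

The two blocks are

$$2Q+\frac{\xi^2}X+\frac{\eta^2}Y\qquad\text{and}\qquad2Q+\frac{2\xi\eta}{\sqrt{XY}}.$$

The second is positive definite exactly when

$$\Delta(\Delta+6Y)-\frac{(1+12XY)^2}{4XY}=\frac{w^2-10w-2}{1+w}>0,$$

which holds for $w>w_*$. This inequality also makes $Q$ positive definite, and hence the first block.

For $n>2$, add subgaussian sources, each separated on its own row $l>2$ at its stationary scale. The Hessian among these rows is positive definite, by the last step in the proof of theorem 1, which holds for every shape. The remaining blocks, one for each $l$, add $\xi_k\mathbf r_l$ to row $k\in\{1,2\}$ and $\eta_1\mathbf r_1+\eta_2\mathbf r_2$ to row $l$. Such a block is

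$$2\langle\boldsymbol\xi,\boldsymbol\eta\rangle+\Delta\rho_l\|\boldsymbol\xi\|^2+\Delta_l\|\eta_1\mathbf r_1+\eta_2\mathbf r_2\|^2.$$

It is positive definite because $\|\eta_1\mathbf r_1+\eta_2\mathbf r_2\|^2\ge2Y\|\boldsymbol\eta\|^2=\|\boldsymbol\eta\|^2/\Delta$ and $\rho_l\Delta_l>1$.

By the implicit function theorem, this nondegenerate, nonseparating minimum persists for $\mu_1$ slightly below 2 and $\mu_2$ slightly above 0. Standardized sums of a symmetric binary variable and an independent gaussian variable realize these kurtoses. ∎

At this spurious minimum, two outputs both follow the nearly binary source. Such correlated outputs cannot occur when $\mathbf R$ is constrained to be orthogonal.

Call a family of admissible pdf's *valid* if the strong conjecture holds for every $n\ge2$, every choice of $p_1,\dots,p_n$ from the family with repetitions allowed, and all matched sources for which $D$ is finite. Theorems 1 to 3 together give the classification.

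**Theorem 4.** *A family of admissible pdf's is valid if and only if each member is proportional to $\exp(-ay^4-by^2)$ with $a>0$ and $b\ge-2\sqrt{(\sqrt3-1)a}$.*

## 4 Conclusions

For the exact ICA likelihood, the two values of the kurtosis bit behave differently. Knowing that the sources are subgaussian is enough. A fixed quartic model then has only separating local optima in every dimension, and the natural gradient algorithm reaches one from almost every start without prewhitening. Knowing that a source is supergaussian is not enough for any admissible model, so a guarantee in that case must use more information about the sources.

Three questions are not answered here: the behavior of skewed model pdf's, the exact boundary for a fixed list of quartic models with unequal shapes, and rates for the number of iterations and samples.
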